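# The Exact Limit of the Iterated Graph Laplacian Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Belkin (2011a) studied the iterated graph Laplacian regularizer $f^TL^mf$ as a sample version of a Sobolev semi-norm. Their limit theorem asserts convergence to $\int f\Delta^m f$ for $f\in C^{2m}$ on a uniformly sampled closed manifold, at a bandwidth that does not depend on $m$. They left manifolds with boundary open.

We find the limit for every square integrable $f$, every smooth positive density and every real order $s>1$, except $s=5/2,7/2,\dots$ when there is a boundary. The limit contains a second, explicit term caused by sampling noise. With $n$ points in dimension $d$ and bandwidth $t$, this term disappears if and only if $nt^{d/2+s-1}\to\infty$. We also give necessary and sufficient boundary conditions. The Neumann condition suffices below order $5/2$. Above that order, every derivative of $f$ of positive order less than $s-1/2$ must vanish on the boundary, including the tangential ones.

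## 1 Introduction

In semi-supervised learning (SSL), the penalty $f^TLf$ gives degenerate solutions in dimension $d\ge2$ as the number of unlabeled points grows (Nadler et al., 2009). Zhou and Belkin (2011a) proposed solving instead

$$\min_f\ \sum_{x_i\text{ labeled}}(f(x_i)-y_i)^2+\mu f^TL^mf .$$

Their Theorem 4 supports this choice. It states that, for uniform samples from a closed manifold, $f\in C^{2m}$ and $t_n=n^{-1/(d+2+\alpha)}$, the rescaled regularizer converges in probability to $\int f\Delta^mf$. They expected the same limit on manifolds with boundary, under suitable boundary conditions.

The closest later results give sufficient conditions for integer orders and compactly supported kernels of radius $\varepsilon$. Green et al. (2021) bound the rescaled $f^TL^sf$ up to a constant when $n\varepsilon^{d+2s-2}\gtrsim1$. They treat $f\in H_0^s$ on flat domains, and $s\le3$ on closed manifolds. Shi et al. (2023) treat weighted Laplacians. García Trillos et al. (2022) control $L^kf$ for smooth $f$ on a flat torus when $n\varepsilon^{d+4k-2}\gtrsim\log n$. Thus the exponent $d+2s-2$ is already known from upper bounds. Dunlop et al. (2020) and Weihs and Thorpe (2024) study Γ-limits and minimizers, which do not determine the limit at a fixed $f$. The boundary behavior of a single application of $L$ is analyzed in (Coifman and Lafon, 2006; Zhou and Belkin, 2011b; Belkin et al., 2012).

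In this paper, we show that above the connectivity scale the rescaled regularizer is asymptotic to

$$\int_\Omega(\Delta^{s/2}f)^2p\,dx+\frac{c_{d,s}}{n\varepsilon^{d+2s-2}}\int_\Omega|\nabla f|^2p^s\,dx$$

when $f$ lies in an explicit space $E_s$, and that it diverges for every other $f$. This gives necessary and sufficient conditions on the smoothness of $f$, on its boundary values and on the bandwidth. In particular, the theorem of Zhou and Belkin holds as stated, up to normalization, exactly when $m<d/2+3+\alpha$. Its extension under iterated Neumann conditions fails for every $m\ge3$.

One ingredient is borrowed. Measuring the sampling error in a discrete $H^{-1}$ norm is an idea of García Trillos et al. (2025), developed further by Divol (2026). We prove the version we need in Lemma 7.

### 1.1 Problem Setup

Let $\Omega\subset\mathbb R^N$ be a smooth compact connected submanifold of dimension $d\ge1$, with smooth and possibly empty boundary. The points $x_1,\dots,x_n$ are i.i.d. from $P=p\,dx$, where $p$ is smooth and positive, and $P_n$ is their empirical measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(P)$, and add a subscript $n$ for $L^2(P_n)$.

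The weights are $w_{ij}=e^{-|x_i-x_j|^2/t}$, and $L=D-W$ is the unnormalized graph Laplacian. Put $t=4\varepsilon^2$ and

$$K(x,y)=(4\pi\varepsilon^2)^{-d/2}e^{-|x-y|^2/4\varepsilon^2},\qquad Bf(x)=\int K(x,y)(f(x)-f(y))\,dP(y),\qquad A=\varepsilon^{-2}B .$$

Then $0\le B\le C$ on $L^2(P)$, and

$$\|A^{1/2}f\|^2=\frac1{2\varepsilon^2}\iint K(x,y)(f(x)-f(y))^2\,dP\,dP. \tag{1}$$

Define $B_n$ and $A_n$ in the same way with $P_n$ in place of $P$. The rescaled regularizer is

$$I_{s,n}(f)=\langle f,A_n^sf\rangle_n=\frac1n\Big(\frac{4}{\pi^{d/2}\,n\,t^{d/2+1}}\Big)^sf^TL^sf .$$

Let $\Delta f=-p^{-1}\operatorname{div}(p^2\nabla f)$ with the Neumann condition, and let $(\lambda_i,\phi_i)$ be its eigenpairs, orthonormal in $L^2(P)$. Set

$$I_s(f)=\sum_i\lambda_i^s\langle f,\phi_i\rangle^2,\qquad D_s=\{f\in L^2: I_s(f)<\infty\},\qquad \|f\|_{D_s}^2=\|f\|^2+I_s(f).$$

Throughout, $\varepsilon=\varepsilon_n\to0$, and

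$$\kappa=n\varepsilon^d,\qquad \tau^2=\varepsilon^2/\kappa,\qquad \rho_n=\tau^2\varepsilon^{-2s}=\frac1{n\varepsilon^{d+2s-2}} .$$

Constants $c,C>0$ never depend on $n$ or $\varepsilon$. For vectors, $o_P$ and $O_P$ refer to $\|\cdot\|_n$.

### 1.2 Problem in Higher Orders

The following picture motivates the proofs. The vector $A_nf$ differs from $\Delta f$ by a random error of size $\tau/\varepsilon^2$, which oscillates at scale $\varepsilon$. Each further application of $A_n$ amplifies this error by $\varepsilon^{-2}$. For this reason the pointwise limit theorem for $A_nf$ cannot simply be iterated, as it is in (Zhou and Belkin, 2011a).

The boundary has a similar effect. Even under the Neumann condition, $Af-\Delta f$ is of order one in a layer of width $\varepsilon$. This layer contributes about $\varepsilon^{5-2s}$ to the regularizer.

## 2 Higher Order Semi-Norms and Boundary Conditions

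This section is deterministic. We identify the functions for which $\|A^{s/2}f\|$ stays bounded.

### 2.1 Sobolev Space Review

Near $\partial\Omega$ we use boundary normal coordinates $x=(x',r)$, where $x'\in\partial\Omega$ and $r$ is the distance to the boundary. The following facts are standard, see (Lions and Magenes, 1972, Chapter 1) and (Seeley, 1972). Brackets denote complex interpolation.

**Theorem 1.** *Let $s\ge0$.*

1. *$D_s\subset H^s$ continuously. Equality holds if $\partial\Omega=\emptyset$ or $s<3/2$. For $3/2<s<7/2$, $D_s=\{f\in H^s:\partial_rf|_{\partial\Omega}=0\}$. Both $D_s$ and $H^s$ are interpolation scales.*
2. *If $f\in H^s$ and $j<s-1/2$ is an integer, then $f|_{\partial\Omega}\in H^j(\partial\Omega)$. The derivatives of $f$ up to order $j$ are continuous in $r$ with values in $L^2(\partial\Omega)$.*
3. *Let $s-1/2\notin\mathbb Z$. The closure $H_0^s$ of $C_c^\infty(\operatorname{int}\Omega)$ consists of the $f\in H^s$ with $\partial_r^jf|_{\partial\Omega}=0$ for $0\le j<s-1/2$. It equals $[L^2,H_0^{2k}]_{s/2k}$ for integers $k>s/2$. Hardy's inequality $\|r^{-s}f\|\le C\|f\|_{H^s}$ holds on it.*

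Call $s$ *admissible* unless $\partial\Omega\ne\emptyset$ and $s\in\{5/2,7/2,\dots\}$. All integers are admissible. For admissible $s$ define

$$E_s=\begin{cases}D_s,&\partial\Omega=\emptyset\text{ or }s<5/2,\\ \{f\in H^s:\ \nabla^jf|_{\partial\Omega}=0\text{ for }1\le j<s-1/2\},&\text{otherwise.}\end{cases}$$

We call the second case *clamped* and give it the $H^s$ norm. In that case $E_s=H_0^s\oplus\operatorname{span}\{\chi_i\}$, where $\chi_i$ is smooth, equal to $1$ near the $i$th boundary component and equal to $0$ near the others. Interpolating the inclusion $H_0^{2k}\subset D_{2k}$ shows that $E_s\subset D_s$ continuously.

Let $\mathcal C_s$ be the span of the $\phi_i$ in the first case, and $C_c^\infty(\operatorname{int}\Omega)\oplus\operatorname{span}\{\chi_i\}$ in the clamped case. This space is dense in $E_s$ and lies in $E_{s'}$ for some admissible $s'>s$.

### 2.2 Nonlocal Iterated Laplacian Semi-Norm

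Where $|x-y|\ge c$, the kernel $K$ and its derivatives are $O(\varepsilon^M)$ for every $M$. We call such terms negligible and omit them.

In a chart $\psi$ with metric $\mathsf g$, we have $|\psi(x+h)-\psi(x)|^2=h^TS(x,h)h$, where $S$ is the Gram matrix of $\int_0^1D\psi(x+\theta h)\,d\theta$. Thus $S$ is smooth and $S=\mathsf g+\frac12h\cdot\nabla\mathsf g+O(|h|^2)$. Let $q=p\sqrt{\det\mathsf g}$, and let $\eta$ be a cutoff of small support equal to $1$ near $0$. Then

$$Bg(x)=\int a(x,\varepsilon z,z)\,(g(x)-g(x+\varepsilon z))\,dz,\qquad a(x,h,z)=\frac{e^{-z^TS(x,h)z/4}}{(4\pi)^{d/2}}\,q(x+h)\eta(h). \tag{2}$$

The function $a$ is even in $z$, and it and all its $(x,h)$-derivatives are $O(e^{-c|z|^2})$.

In boundary normal coordinates, write $z=(z',z_d)$. The integral is then over $z_d>-r/\varepsilon$. The metric is block diagonal with $\mathsf g_{dd}=1$, so $a(x,0,z)$ is even in $z'$ and

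$$\int a(x,0,z)\,dz'=p(x)\gamma(z_d),\qquad \gamma(u)=(4\pi)^{-1/2}e^{-u^2/4}. \tag{3}$$

**Lemma 2.** *For admissible $s\ge0$, $\|A^{s/2}f\|\le C\|f\|_{E_s}$ for all $f\in E_s$. If $f$ is smooth and satisfies the Neumann condition, then $Af\to\Delta f$ in $L^2$.*

*Proof.* For $s=1$, write (1) in charts and use $f(x+\varepsilon z)-f(x)=\varepsilon\int_0^1z\cdot\nabla f(x+\theta\varepsilon z)\,d\theta$. The norms $\|(1+A)^{s/2}f\|$ interpolate exactly, so the bound follows for $0\le s\le1$.

*Interior estimate.* Extend $\Omega$ across its boundary to a compact submanifold $\Omega'$. Extend $p$ to a smooth nonnegative function supported in the interior of $\Omega'$. Let $\tilde B$ be the analogue of $B$ on $\Omega'$, multiplied by an interior cutoff equal to $1$ on $\Omega$, and let $\tilde A=\varepsilon^{-2}\tilde B$. If $\partial\Omega=\emptyset$, take $\tilde B=B$. Apart from the cutoff factor, Taylor's formula and evenness give

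$$\begin{aligned}\tilde Ag(x)=&-\int\frac{a(x,\varepsilon z,z)-a(x,0,z)}{\varepsilon}\,z\cdot\nabla g(x)\,dz\\&-\int\!\!\int_0^1(1-\theta)\,a(x,\varepsilon z,z)\,z^T\nabla^2g(x+\theta\varepsilon z)z\,d\theta\,dz .\end{aligned}\tag{4}$$

Differentiating, applying Minkowski's inequality and interpolating, we obtain

$$\|\tilde Ag\|_{H^\sigma(\Omega')}\le C\|g\|_{H^{\sigma+2}(\Omega')}\qquad(\sigma\ge0). \tag{5}$$

For smooth $g$, (4) is bounded and converges pointwise. At the center of normal coordinates its limit is $-2\nabla p\cdot\nabla g-p\sum_i\partial_i^2g=\Delta g$. If $\partial\Omega=\emptyset$, iteration of (5) and interpolation finish the proof.

Otherwise let $Rg=\tilde Bg-Bg$ on $\Omega$. This is the contribution of the points $y\in\Omega'\setminus\Omega$. Put $w=e^{-\operatorname{dist}(\cdot,\partial\Omega)/\varepsilon}$. Norms containing $w$ are taken in $L^2(\Omega',dx)$.

*The Neumann case.* Let $s=2+\sigma$ with $0\le\sigma<1/2$, and extend $f\in D_s$ boundedly to $H^s(\Omega')$. Then $Rf$ is given by (2) with domain $z_d<-r/\varepsilon$. On this domain, $w\ge e^{-|z|}$ along the segment from $x$ to $x+\varepsilon z$. Expand $f$ to second order and replace $a(x,\varepsilon z,z)$ by $a(x,0,z)$ in the linear term. The tangential part of that term vanishes by evenness in $z'$. Hence

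$$\|Rf\|\le C\varepsilon\|w\,\partial_rf\|+C\varepsilon^2\big(\|w\nabla f\|+\|w\nabla^2f\|\big),$$

where $\partial_r f$ is taken on a fixed collar. Since $\partial_rf=0$ at $r=0$, the function $w|\partial_rf|$ is at most the convolution in $r$ of $w|\partial_r^2f|$ with $e^{-|r|/\varepsilon}$. So $\|w\partial_rf\|\le C\varepsilon\|w\partial_r^2f\|$. Hardy's inequality on both sides of $\partial\Omega$ gives $\|wu\|\le C\varepsilon^\sigma\|u\|_{H^\sigma}$. Therefore $\|Rf\|\le C\varepsilon^s\|f\|_{H^s}$, and

$$\|A^{s/2}f\|=\|A^{\sigma/2}(\tilde Af-\varepsilon^{-2}Rf)\|\le C\|\tilde Af\|_{H^\sigma}+C\varepsilon^{-s}\|Rf\|\le C\|f\|_{H^s}.$$

Interpolation covers $s<2$. Taking $s=9/4$ shows that $\varepsilon^{-2}Rf\to0$ for smooth Neumann $f$, which proves the convergence statement.

*The clamped case.* If $x\in\Omega$ and $y\notin\Omega$, then $w(x),w(y)\ge e^{-C|x-y|/\varepsilon}$. For all $x,y$ we have $w(x)\le e^{C|x-y|/\varepsilon}w(y)$. Schur's test then gives $\|Rg\|\le C\|wg\|$ and $\|w\tilde Bg\|\le C\|wg\|$. On $\Omega$,

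$$B^kf=\tilde B^kf-\sum_{i<k}B^{k-1-i}R\tilde B^if .$$

For $f\in H_0^{2k}$ extended by zero, (5) and Hardy's inequality give

$$\|B^kf\|\le C\varepsilon^{2k}\|f\|_{H^{2k}}+C\|wf\|\le C\varepsilon^{2k}\|f\|_{H^{2k}}.$$

Interpolation gives the bound on $H_0^s$. For $f=\chi_i$ extended by constants, $Rf$ and $w\tilde Bf$ are negligible. So $\|A^k\chi_i\|\le C$ for every $k$. □

### 2.3 Boundary Layers

The converse rests on a model operator on the half-line. For $u\in\mathbb R$ let

$$\Phi(u)=\int_0^\infty\gamma(u-y)\,dy,\qquad TU(u)=\Phi(u)U(u)-\int_0^\infty\gamma(u-y)U(y)\,dy .$$

Let $\mathcal V$ be the space of real analytic functions on $\mathbb R$ that grow at most polynomially at $+\infty$ and decay faster than every power at $-\infty$. The next lemma shows that further iterations cannot cancel a boundary layer.

**Lemma 3.** *$\Phi\in\mathcal V$. The operator $T$ maps polynomials and $\mathcal V$ into $\mathcal V$, and it is injective on $\mathcal V$.*

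*Proof.* Both integrals are entire in $u$, and $\gamma(u-y)=\gamma(u)e^{uy/2-y^2/4}$. This gives the mapping properties and shows that $\Phi/\gamma$ is bounded on $u\le0$. If $U\in\mathcal V$ and $TU=0$, then

$$\int_0^\infty e^{uy/2}e^{-y^2/4}U(y)\,dy=U(u)\,\Phi(u)/\gamma(u).$$

As $u\to-\infty$, the right side decays faster than every power. If $U\ne0$, then $U(y)\sim by^l$ at $0$ for some $b\ne0$ and $l\ge0$. The left side is then asymptotic to $b\,l!\,(2/|u|)^{l+1}$, a contradiction. □

**Lemma 4.** *In the clamped case, let $f\in D_s\setminus E_s$. There is an integer $2\le j<s-1/2$ such that, for each integer $k\ge1$ and all small $\varepsilon$,*

$$P\big(|B^kf|\ge c\varepsilon^j\big)\ge c\varepsilon .$$

*Proof.* Say that a family $g_\varepsilon$ with $\|g_\varepsilon\|\le\varepsilon^{-C}$ has *profile* $U(x',u)$ if both of the following hold.

- $\|g_\varepsilon(\cdot,\varepsilon u)\|_{L^2(\partial\Omega)}\le C(1+u)^C$ for $0\le\varepsilon u\le c$.
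- $g_\varepsilon(\cdot,\varepsilon u)\to U(\cdot,u)$ in $L^2(\partial\Omega)$ for each $u\ge0$.

In that case $Bg_\varepsilon$ has profile $p(x')TU$, with $T$ acting in $u$. Indeed, at $x=(x',\varepsilon u)$ the difference in (2) is

$$g_\varepsilon(x',\varepsilon u)-g_\varepsilon\big(x'+\varepsilon z',\varepsilon(u+z_d)\big).$$

By continuity of translations, it converges in $L^2(dx')$ to $U(x',u)-U(x',u+z_d)$. Minkowski's inequality, dominated convergence and (3) give the claim.

Write $f=f_0+f_1$, where $f_0(x',r)=f(x',0)$ near the boundary and $f_0$ is cut off further inside. Suppose $j<s-1/2$ and $\partial_r^if|_{\partial\Omega}=0$ for $1\le i<j$. By Theorem 1(2) and Taylor's formula in $r$, $\varepsilon^{-j}f_1$ has profile $b\,u^j/j!$, where $b=\partial_r^jf|_{\partial\Omega}$. The Neumann condition always allows $j=2$.

*Case 1: $f|_{\partial\Omega}$ is locally constant.* Since $f\notin E_s$, there is a least $j\ge2$ with $b\ne0$, and $j<s-1/2$. Near the boundary $Bf_0$ is negligible. So $\varepsilon^{-j}Bf$ has profile $U=pb\,T(u^j)/j!$. This is nonzero because $T(u^j)(0)<0$.

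*Case 2: $f|_{\partial\Omega}$ is not locally constant.* Take $j=2$. Near the boundary $f_0$ does not depend on $r$, and $a(x,0,z)$ is even in $z'$. So (4) holds for $Af_0$ with the integrals restricted to $z_d>-u$. Since $f|_{\partial\Omega}\in H^2$, the profile of $Af_0$ is

$$-\int_{z_d>-u}\Big[(z\cdot\nabla_ha)(z'\cdot\nabla f_0)+\tfrac12a\,z'^T\nabla^2f_0\,z'\Big]dz,$$

evaluated at $r=0$ and $h=0$. There,

$$z\cdot\nabla_ha=a\,\big[z\cdot\nabla\log q-\tfrac18z'^T(z\cdot\nabla\mathsf g)z'\big].$$

The terms of this expression that contain $z_d\partial_r$ are even in $z'$, so they integrate to zero against $z'\cdot\nabla f_0$. What remains is $\gamma(z_d)$ times the limiting integrand of (4) for the closed manifold $\partial\Omega$ with weight $p$. The profile of $Af_0$ is therefore $\Phi(u)\Delta_\partial f$, where $\Delta_\partial=-p^{-1}\operatorname{div}_{\partial\Omega}(p^2\nabla_{\partial\Omega})$.

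Direct integration gives $T(u^2)=-2\Phi-2u\gamma$. Hence $\varepsilon^{-2}Bf$ has profile

$$U=(\Delta_\partial f-pb)\,\Phi(u)-pb\,u\gamma(u).$$

The functions $\Phi$ and $u\gamma$ are linearly independent. Also $\Delta_\partial f\ne0$, because the kernel of $\Delta_\partial$ consists of the locally constant functions. So $U\ne0$.

In both cases $U(x',\cdot)\in\mathcal V\setminus\{0\}$ for a set of $x'$ of positive measure. By Lemma 3 and analyticity, the profile $p^{k-1}T^{k-1}U$ of $\varepsilon^{-j}B^kf$ is nonzero in $L^2(\partial\Omega\times(0,1))$. The family converges to it in that space, hence in measure. Since $dP\ge c\varepsilon\,dx'du$, the lemma follows. □

## 3 Limit Analysis of the Empirical Regularizer

For $s>1$ define

$$V_s(f)=c_{d,s}\int_\Omega|\nabla f|^2p^s\,dx,\qquad c_{d,s}=\frac{4}{d(2\pi)^d}\int_{\mathbb R^d}|\omega|^2e^{-2|\omega|^2}\big(1-e^{-|\omega|^2}\big)^{s-2}d\omega .$$

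The constant $c_{d,s}$ is finite and positive.

**Theorem 5.** *Let $s>1$ be admissible, let $f\in L^2(\Omega)$ be nonconstant, and let $\varepsilon\to0$.*

1. *If $n\varepsilon^d/\log n\to\infty$ and $f\in E_s$, then*
$$\frac{I_{s,n}(f)}{I_s(f)+\rho_nV_s(f)}\xrightarrow{p}1 .$$
2. *If $n\varepsilon^d/\log n\to\infty$ and $f\notin E_s$, then $I_{s,n}(f)\xrightarrow{p}\infty$.*
3. *If $n\varepsilon^d\le\log^2n$, $n^2\varepsilon^d\to\infty$ and $f\in D_s$, then $I_{s,n}(f)\xrightarrow{p}\infty$.*

**Corollary 6.** *Let $s>1$ be admissible, $0<I_s(f)<\infty$, $t\to0$ and $n^2t^{d/2}\to\infty$. Then $I_{s,n}(f)\xrightarrow{p}I_s(f)$ if and only if $nt^{d/2+s-1}\to\infty$ and $f\in E_s$.*

The hypothesis $n^2t^{d/2}\to\infty$ says only that the expected number of pairs at distance at most $\varepsilon$ diverges.

We prove the theorem by splitting the spectrum of $A_n$ into low, middle and high frequencies. Until the proof of part 3, we assume $\kappa/\log n\to\infty$.

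### 3.1 Sampling Error

Partition $\Omega$ into cells $Q$ of diameter at most $\varepsilon$ with $c\varepsilon^d\le P(Q)\le C\varepsilon^d$. The Voronoi cells of a maximal $\varepsilon/2$-separated set will do. Let $G$ be the event that $P(Q)/2\le P_n(Q)\le2P(Q)$ for all $Q$. Chernoff's bound gives $\mathbb P(G)\to1$. On $G$, summing $K$ over cells gives $0\le B_n\le C_0$.

Write $\|u\|_G^2=\mathbb E[1_G\|u\|_n^2]$. For deterministic $g$ we have $\|g\|_G\le\|g\|$, and (1) gives $\|A_n^{1/2}g\|_G\le\|A^{1/2}g\|$.

**Lemma 7.** *For $g\in L^2$ let $\xi_g=A_ng-Ag$. For all $\Lambda>0$,*

$$\mathbb E\|\xi_g\|_n^2\le C\kappa^{-1}\varepsilon^{-2}\|A^{1/2}g\|^2, \tag{6}$$

$$\|(\Lambda+A_n)^{-1/2}\xi_g\|_G^2\le C\kappa^{-1}\big(\|A^{1/2}g\|^2+\Lambda^{-1}\|Ag\|^2\big), \tag{7}$$

*with $C$ independent of $g$ and $\Lambda$. Inequality (6) needs no assumption on $\kappa$.*

*Proof.* Let $H(x,y)=\varepsilon^{-2}K(x,y)(g(x)-g(y))$. Conditioning on $x_1$ gives $\mathbb E\,\xi_g(x_1)^2\le n^{-1}\iint H^2dP\,dP$. Since $K\le\varepsilon^{-d}$, (6) follows from (1).

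For (7) we first show that a wider kernel has comparable energy:

$$\iint\varepsilon^{-d}e^{-|x-y|^2/8\varepsilon^2}(g(x)-g(y))^2dP\,dP\le C\varepsilon^2\|A^{1/2}g\|^2. \tag{8}$$

Let $K^{(l)}$ be the $l$-fold composition of $K$ with respect to $P$. By telescoping and Cauchy–Schwarz, its energy in (1) is at most $l^2C^l$ times that of $K$. If the intrinsic distance from $x$ to $y$ is at most $l\varepsilon$, then $K^{(l)}(x,y)\ge c^l\varepsilon^{-d}$. To see this, restrict the intermediate points to $\varepsilon$-balls along a shortest path. Intrinsic and Euclidean distances are comparable, so the kernel in (8) is at most $\sum_lC^le^{-cl^2}K^{(l)}$. This proves (8).

Now work on $G$, and take a vector $v$ with $\langle v,(\Lambda+A_n)v\rangle_n\le1$. Let $v_Q$ be its average over the sample points of $Q$, and let $\bar v=v_Q$ on $Q$. Put $K_{QQ'}=\inf_{Q\times Q'}K$. Then

$$\|v-\bar v\|_n^2\le C\varepsilon^2,\qquad\sum_{Q,Q'}\varepsilon^{2d-2}K_{QQ'}(v_Q-v_{Q'})^2\le C,\qquad\Lambda\varepsilon^d\sum_Qv_Q^2\le C .$$

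The first bound comes from the pairs within one cell in the empirical version of (1). The other two follow from Jensen's inequality. Since $H$ is antisymmetric,

$$\langle v,\xi_g\rangle_n=\langle v-\bar v,\xi_g\rangle_n+\frac12\sum_{Q,Q'}(v_Q-v_{Q'})Z_{QQ'}-\sum_Qv_QY_Q,$$

where

$$Z_{QQ'}=\iint_{Q\times Q'}H\,d(P_n\otimes P_n-P\otimes P),\qquad Y_Q=\int_QAg\,d(P_n-P).$$

Applying Cauchy–Schwarz and taking the supremum over $v$ gives

$$\|(\Lambda+A_n)^{-1/2}\xi_g\|_n^2\le C\Big(\varepsilon^2\|\xi_g\|_n^2+\sum_{Q,Q'}\frac{Z_{QQ'}^2}{\varepsilon^{2d-2}K_{QQ'}}+\sum_Q\frac{Y_Q^2}{\Lambda\varepsilon^d}\Big).$$

The first term is handled by (6), and the third by $\mathbb EY_Q^2\le n^{-1}\int_Q(Ag)^2dP$. For the second, the variance formula for U-statistics gives

$$\mathbb EZ_{QQ'}^2\le Cn^{-1}(\varepsilon^d+n^{-1})\iint_{Q\times Q'}H^2dP\,dP .$$

On $Q\times Q'$ we have $K^2/K_{QQ'}\le C\varepsilon^{-d}e^{-|x-y|^2/8\varepsilon^2}$. By (8), the second term has mean at most $C\kappa^{-1}\|A^{1/2}g\|^2$. □

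### 3.2 Low and Middle Frequencies

Let $\nu_n$, $\nu^\varepsilon$ and $\nu$ be the spectral measures of $f$ for $A_n$, $A$ and $\Delta$. Thus $I_{s,n}(f)=\int\lambda^sd\nu_n$. We will use the identity

$$A_n^kg=A^kg+\sum_{i<k}A_n^{k-1-i}\xi_{A^ig}. \tag{9}$$

The first lemma is a form of the usual spectral convergence of graph Laplacians. We include its short proof.

**Lemma 8.** *For $f\in L^2$ and $\varphi\in C_0[0,\infty)$, $\int\varphi\,d\nu_n\xrightarrow{p}\int\varphi\,d\nu$.*

*Proof.* By the law of large numbers, it suffices to show that $\|\varphi(A_n)f-\varphi(\Delta)f\|_G\to0$ for all $f$. The functions $\varphi$ with this property form a closed algebra. By the Stone–Weierstrass theorem we may take $\varphi(\lambda)=(1+\lambda)^{-1}$, and by density we may take $f$ to be a finite sum of eigenfunctions. With $g=(1+\Delta)^{-1}f$,

$$g-(1+A_n)^{-1}f=(1+A_n)^{-1}(Ag-\Delta g+\xi_g).$$

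This tends to zero by Lemma 2 and (7). □

**Lemma 9.** *For each integer $k\ge1$, all $f\in L^2$ and all $\Lambda>0$,*

$$\mathbb E\Big[1_G\int_{\lambda>\Lambda}\lambda\,d\nu_n\Big]\le\frac C\kappa\|A^{1/2}f\|^2+C\int\lambda\min(1,\lambda/\Lambda)^{2k-1}d\nu^\varepsilon .$$

*Proof.* Let $\Pi$ be the spectral projection of $A_n$ onto $(\Lambda,\infty)$. The left side is $\|\Pi A_n^{1/2}f\|_G^2$. Write $f=f_-+f_+$, where $f_-$ is the spectral projection of $f$ onto $[0,\Lambda]$ for $A$. Then $\|\Pi A_n^{1/2}f_+\|_G^2\le\int_{\lambda>\Lambda}\lambda\,d\nu^\varepsilon$. By (9),

$$\Pi A_n^{1/2}f_-=\Pi A_n^{1/2-k}A^kf_-+\sum_{i<k}\Pi A_n^{-1/2-i}\xi_{A^if_-}.$$

The first term has squared norm at most $\Lambda^{1-2k}\int_{\lambda\le\Lambda}\lambda^{2k}d\nu^\varepsilon$. By (7), the $i$th term of the sum has squared norm at most

$$C\kappa^{-1}\Lambda^{-2i}\big(\|A^{i+1/2}f_-\|^2+\Lambda^{-1}\|A^{i+1}f_-\|^2\big)\le C\kappa^{-1}\|A^{1/2}f\|^2 .\qquad□$$

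We record two consequences. On $G$,

$$I_{s,n}(f)=(s-1)\int_0^{C_0\varepsilon^{-2}}\Lambda^{s-2}\int_{\lambda>\Lambda}\lambda\,d\nu_n\,d\Lambda .$$

So Lemma 9 with $2k>s$, followed by Lemma 2, gives

$$\mathbb E[1_GI_{s,n}(f)]\le C(1+\rho_n)\|f\|_{E_s}^2. \tag{10}$$

Next let $f\in E_{s'}$ for an admissible $s'>s$, and take $2k\ge s'$. The bound in Lemma 9 is then at most $C_f(\kappa^{-1}+\Lambda^{1-s'})$. For $\lambda>M$ write $\lambda^{s-1}=M^{s-1}+(s-1)\int_M^\lambda\Lambda^{s-2}d\Lambda$. This gives, for all $M,\delta>0$,

$$\mathbb E\Big[1_G\int_{M<\lambda\le2\delta\varepsilon^{-2}}\lambda^sd\nu_n\Big]\le C_f\big(M^{s-s'}+\delta^{s-1}\rho_n\big). \tag{11}$$

### 3.3 High Frequencies

**Lemma 10.** *Let $f\in D_s$ with $s>1$, and put $\zeta=B_nf-Bf$. For integers $k\ge1$ and $l,l'\ge0$, and continuous $\chi$,*

$$B_n^kf=B^kf+B_n^{k-1}\zeta+o_P(\tau), \tag{12}$$

$$\tau^{-2}\langle B_n^l\zeta,\chi B_n^{l'}\zeta\rangle_n\xrightarrow{p}c_{d,l+l'+2}\int_\Omega\chi|\nabla f|^2p^{l+l'+2}dx. \tag{13}$$

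*Proof.* Multiply (9) by $\varepsilon^{2k}$, and let $\sigma=\min(s,2)$. By (6) and Lemma 2, each term of the sum with $i\ge1$ has $\|\cdot\|_G$ norm at most

$$C\tau\|A^{1/2}B^if\|\le C\tau\varepsilon^{\sigma-1}\|A^{\sigma/2}f\|=o(\tau).$$

This proves (12). Also $\|\zeta\|_G\le C\tau\|f\|_{H^1}$, so by density it suffices to prove (13) for smooth $f$.

Let $J_0(x,y)=K(x,y)(f(x)-f(y))$ and $J_l(\cdot,y)=B^lJ_0(\cdot,y)$. Define

$$\zeta_l=B^l\zeta=\int J_l(\cdot,y)\,d(P_n-P)(y).$$

By induction $|J_l|\le C\varepsilon\Gamma$, where $\Gamma(x,y)=\varepsilon^{-d}e^{-c|x-y|^2/\varepsilon^2}$ and $c$ may decrease finitely many times.

*A moment bound.* Suppose $|H(y_1,\dots,y_q)|\le\prod_i\Gamma(z_i,y_i)$, where $H$ and the $z_i$ depend on the sample only through $x_1,x_2$. Then

$$\Big|\mathbb E\Big[\int H\,d(P_n-P)^{\otimes q}\,\Big|\,x_1,x_2\Big]\Big|\le C\kappa^{-q/2}. \tag{14}$$

To see this, expand $P_n-P=n^{-1}\sum_j(\delta_{x_j}-P)$ in each factor. A tuple of indices contributes zero if some index $j>2$ occurs exactly once. Any other tuple has $b\le q/2$ distinct indices above $2$ and contributes at most $Cn^{-q}\varepsilon^{-d(q-b)}$. For each $b$ there are at most $Cn^b$ such tuples, so their total is at most $C\kappa^{b-q}$.

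*Replacing $B_n$ by $B$.* The quantity $(B_n-B)\zeta_l(x_1)$ is the integral of $K(x_1,z)(J_l(x_1,y)-J_l(z,y))$ against $(P_n-P)^{\otimes2}$. This kernel is bounded by $C\varepsilon\Gamma(x_1,z)\Gamma(x_1,y)$. So (14) with $q=4$ gives $\mathbb E\|(B_n-B)\zeta_l\|_n^2\le C\tau^2/\kappa$. By induction, $B_n^l\zeta=\zeta_l+o_P(\tau)$.

*The covariance.* Use normal coordinates centered at an interior point $x$. By (2), induction and dominated convergence,

$$\varepsilon^{d-1}J_l(\varepsilon y,\varepsilon z)\to p(x)^lu_l(y-z).$$

Here $u_0(z)=(4\pi)^{-d/2}e^{-|z|^2/4}\,z\cdot\nabla f(x)$, and the Fourier transform of $u_l$ is

$$\hat u_l(\omega)=-2i\,(\omega\cdot\nabla f(x))\,e^{-|\omega|^2}(1-e^{-|\omega|^2})^l .$$

We have $n\tau^2=\varepsilon^{2-d}$ and $\int J_l(x,y)\,dP(y)=O(\varepsilon)$. For $Y\sim P$, Plancherel's identity therefore gives

$$\frac{\operatorname{Cov}(J_l(x,Y),J_{l'}(x,Y))}{n\tau^2}\to v(x):=c_{d,l+l'+2}\,|\nabla f(x)|^2p(x)^{l+l'+1}.$$

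For two distinct centers, the corresponding covariance tends to zero by the Gaussian bound.

*Conclusion.* Condition on $x_1,x_2$, which are almost surely distinct interior points. Consider the vector $\tau^{-1}(\zeta_l(x_1),\zeta_{l'}(x_1),\zeta_l(x_2),\zeta_{l'}(x_2))$. Up to an error $O(\kappa^{-1/2})$, it is a sum of independent centered terms, each of size $O(\kappa^{-1/2})$. By Lindeberg's theorem it converges to a Gaussian vector whose two halves are independent. By (14), all its moments are bounded uniformly in $x_1,x_2$, so they converge as well.

Put $F=\tau^{-2}\chi\zeta_l\zeta_{l'}$ and $\bar F=\int\chi v\,dP$. Dominated convergence gives $\mathbb EF(x_1)\to\bar F$ and $\mathbb E[F(x_1)F(x_2)]\to\bar F^2$, while $\mathbb EF(x_1)^2\le C$. Hence $n^{-1}\sum_iF(x_i)\to\bar F$ in mean square, which proves (13). □

Let $\mu_f$ be the image of the measure

$$\frac4{d(2\pi)^d}|\nabla f(x)|^2p(x)^2|\omega|^2e^{-2|\omega|^2}dx\,d\omega$$

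under the map $(x,\omega)\mapsto p(x)(1-e^{-|\omega|^2})$. Its moments are the limits in (13) with $\chi=1$, and $\int\beta^{s-2}d\mu_f(\beta)=V_s(f)$. Since $B_n\le C_0$ on $G$, polynomial approximation gives

$$\tau^{-2}\langle\zeta,\varphi(B_n)\zeta\rangle_n\xrightarrow{p}\int\varphi\,d\mu_f\qquad\text{for every continuous }\varphi. \tag{15}$$

### 3.4 Proof of the Limit Theorem

*Proof of Theorem 5, part 1.* Since $I_s(f)$ and $V_s(f)$ are positive, it suffices to prove

$$I_{s,n}(f)=I_s(f)+\rho_nV_s(f)+o_P(1+\rho_n). \tag{16}$$

The square roots of $I_{s,n}/(1+\rho_n)$ and $(I_s+\rho_nV_s)/(1+\rho_n)$ are semi-norms. Both are bounded by $C\|f\|_{E_s}$, the first in mean square on $G$ by (10). So we may assume $f\in\mathcal C_s$. Choose an admissible $s'>s$ with $f\in E_{s'}$, and an integer $k\ge s'/2$.

Let $\theta$ be continuous and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For fixed $M$ and $\delta$, split $\int\lambda^sd\nu_n$ using

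$$1=\theta(\lambda/M)+\big[\theta(\varepsilon^2\lambda/\delta)-\theta(\lambda/M)\big]+\big[1-\theta(\varepsilon^2\lambda/\delta)\big].$$

By Lemma 8, the first part converges to $\int\theta(\lambda/M)\lambda^sd\nu$. The second is controlled by (11).

The third part equals $\varepsilon^{-2s}\|\varphi(B_n)B_n^kf\|_n^2$, where $\varphi(\beta)^2=(1-\theta(\beta/\delta))\beta^{s-2k}$ is bounded and continuous. Lemma 2 gives $\|B^kf\|\le C\varepsilon^{s'}=o(\varepsilon^s)$. By (12) and (15), the third part is

$$\rho_n\int(1-\theta(\beta/\delta))\beta^{s-2}d\mu_f+o_P(1+\rho_n).$$

Letting $n\to\infty$, and then $M\to\infty$ and $\delta\to0$, proves (16).

*Part 2.* If $f\notin D_s$, apply Lemma 8 to $\theta(\lambda/M)\lambda^s$ and let $M\to\infty$.

Now let $f\in D_s\setminus E_s$, so that we are in the clamped case. Fix an integer $k\ge s/2$. On $G$,

$$I_{s,n}(f)\ge c\varepsilon^{-2s}\|B_n^kf\|_n^2 .$$

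Passing to subsequences, we may assume that $\rho_n$ is bounded or tends to infinity.

Suppose $\rho_n$ is bounded. Then (12) gives $B_n^kf=B^kf+O_P(\varepsilon^s)$. Since $n\varepsilon\to\infty$, the set in Lemma 4 contains at least $cn\varepsilon$ sample points with probability tending to one. In that case $\|B^kf\|_n\ge c\varepsilon^{j+1/2}$. As $j+1/2<s$, with probability tending to one we have $I_{s,n}(f)\ge c\varepsilon^{2j+1-2s}\to\infty$.

Suppose $\rho_n\to\infty$. Choose $\chi,\tilde\chi\in C_c^\infty(\operatorname{int}\Omega)$ with $0\le\chi\le1$, $\int\chi^2|\nabla f|^2>0$, and $\tilde\chi=1$ near the support of $\chi$. Then $\tilde\chi f\in E_s$, and $\chi B^k((1-\tilde\chi)f)$ is negligible. Lemma 2 gives $\|\chi B^kf\|\le C\varepsilon^s=o(\tau)$. By (12) and (13), $\|\chi B_n^kf\|_n\ge c\tau$ with probability tending to one. In that case $I_{s,n}(f)\ge c\rho_n\to\infty$.

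*Part 3.* Let $\sigma=\min(s,2)$. Here $\varepsilon\le n^{-c}$ and $\tau\ge\varepsilon/\log n$, so $\varepsilon^\sigma=o(\tau)$. We claim that

$$\tau^{-2}\|B_nf\|_n^2\xrightarrow{p}V_2(f)>0. \tag{17}$$

Lemma 2 gives $\|Bf\|\le C\varepsilon^\sigma\|f\|_{D_\sigma}$. With (6), this gives $\mathbb E\|B_nf\|_n^2\le C\tau^2\|f\|_{D_\sigma}^2$. So it suffices to prove the convergence in (17) for finite sums of eigenfunctions. For such $f$ we have $|J_0|\le C\varepsilon\Gamma$, and

$$\|B_nf\|_n^2=n^{-3}\sum_{i\ne j}J_0(x_i,x_j)^2+n^{-3}\sum_{i,j,l\text{ distinct}}J_0(x_i,x_j)J_0(x_i,x_l).$$

We apply the variance formula for U-statistics to each term. The first has mean $\tau^2(V_2(f)+o(1))$ and variance at most $C\tau^4(n^{-1}+(n\kappa)^{-1})$. The second has mean at most $\|Bf\|^2=o(\tau^2)$ in absolute value, and variance at most

$$C\varepsilon^4\big(n^{-1}+n^{-2}\varepsilon^{-d}+n^{-3}\varepsilon^{-2d}\big)=C\tau^4(\kappa^2+\kappa+1)/n .$$

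Both variances are $o(\tau^4)$, which proves (17).

By Chernoff's bound, with probability tending to one no cell contains more than $C\log^2n$ points. In that case $\|B_n\|\le C\kappa^{-1}\log^2n$. Hence, with probability tending to one,

$$I_{\sigma,n}(f)\ge\varepsilon^{-2\sigma}\|B_n\|^{\sigma-2}\|B_nf\|_n^2\ge c\,\varepsilon^{2-2\sigma}/\log^2n\to\infty .$$

Finally, $I_{s,n}(f)\ge I_{\sigma,n}(f)-\|f\|_n^2$. □

*Proof of Corollary 6.* The bandwidth condition is equivalent to $\rho_n\to0$, which implies $\kappa\ge n^c$ for large $n$. Part 1 then gives sufficiency.

Conversely, suppose $I_{s,n}(f)\xrightarrow{p}I_s(f)$. Theorem 5 also holds along subsequences, so part 3 forces $\kappa>\log^2n$ for large $n$. Part 2 then forces $f\in E_s$, and part 1 forces $\rho_n\to0$. □

## 4 Examples

### 4.1 Closed Manifold with Uniform Density

For an integer $m\ge2$, Gaussian integration gives

$$c_{d,m}=\frac2{(4\pi)^{d/2}}\sum_{j=0}^{m-2}\binom{m-2}{j}\frac{(-1)^j}{(j+2)^{d/2+1}} .$$

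Take $p=1$ and $t_n=n^{-1/(d+2+\alpha)}$, as in (Zhou and Belkin, 2011a). Then $\rho_n=2^{d+2m-2}n^{(m-d/2-3-\alpha)/(d+2+\alpha)}$. For every nonconstant $f\in H^m$,

$$I_{m,n}(f)\xrightarrow{p}\begin{cases}I_m(f),&m<d/2+3+\alpha,\\ I_m(f)+2^{d+2m-2}c_{d,m}\int_\Omega|\nabla f|^2dx,&m=d/2+3+\alpha,\\ \infty,&m>d/2+3+\alpha .\end{cases}$$

For instance, on a circle with $\alpha=1$ and $m=5$, the regularizer diverges for every nonconstant smooth function.

### 4.2 An Interval

Let $\Omega=[0,1]$, $p=1$ and $f(x)=\cos\pi x$. Every $\Delta^kf$ has zero normal derivative, so $f$ satisfies all the boundary conditions of (Zhou and Belkin, 2011a, Lemma 3). However, $f''(0)\ne0$, so $f\notin E_m$ for $m\ge3$. Therefore $I_{m,n}(f)\xrightarrow{p}\infty$ for every $m\ge3$ and every bandwidth allowed in Corollary 6.

## 5 Discussion

Theorem 5 shows that the zero-trace assumption of Green et al. (2021) is needed for the regularizer to stay bounded. In our setting, for $s>5/2$, it can be relaxed only by allowing a constant value on each boundary component.

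This does not conflict with Γ-convergence to the Neumann energy (Dunlop et al., 2020). A recovery sequence may be adjusted to the sample and to the boundary layer, whereas a fixed function may not. For the same reason, Theorem 5 makes no claim about the minimizers of the SSL problem.

We have treated the unnormalized Laplacian with Gaussian weights, and Lemma 3 uses the Gaussian form in an essential way. Other kernels, normalized Laplacians, and the orders $5/2,7/2,\dots$ on manifolds with boundary are not covered.
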